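\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_e}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\bar{x}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

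\begin{document}

\title{Quasi-Newton Method with Superlinear Convergence at Nonregular Points for Set Optimization Problems Given by Finitely Many Vector-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unconstrained set optimization under the lower set less relation, for objectives given by finitely many twice continuously differentiable vector-valued functions. Ghosh, Anshika, Yao and Zhao stated a superlinear convergence theorem for a quasi-Newton method on such problems. It assumes that the limit is a regular point, that the Hessian approximations are bounded and uniformly positive definite, and that they satisfy a Dennis--Mor\'e type condition. We show that at a nonregular point their iteration can converge only linearly, even for strongly convex quadratic functions and exact Hessians. We then give a quasi-Newton descent method that needs none of the three assumptions. Its step minimizes a set-valued quadratic model over a ball whose radius is doubled until the model stops improving. Every accumulation point is stationary. If one of them satisfies a strong second-order sufficient condition, then the whole sequence converges to it Q-superlinearly. This holds for every closed, convex, pointed and solid ordering cone, without convexity, strict complementarity or uniqueness of multipliers, and it uses two Jacobians per iteration. For H\"older continuous Hessians the R-order is greater than one. For polyhedral cones and locally strongly convex functions with H\"older continuous Hessians, Q-superlinear convergence also holds with BFGS matrices and, eventually, one Jacobian per iteration.
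\end{abstract}

\section{Introduction}

A set optimization problem asks to
\[
\text{minimize } F(x) \text{ over } x\in\R^n,
\]
where the values of $F$ are subsets of $\R^m$ and $\R^m$ is ordered by a convex cone $K$. In the set approach of Kuroiwa and his coauthors \cite{KTH}, the values of $F$ are compared as sets. The monograph \cite{KTZ} covers the theory and its applications. We consider the case $F(x)=\{f^1(x),\dots,f^p(x)\}$ with smooth functions $f^i$, which arises from vector optimization with finitely many scenarios \cite{BQT}. The earlier algorithms, surveyed in \cite{BQT}, rely on scalarization, sorting, branching or direct search. Those that use derivatives form two groups.

The first group consists of first-order methods. Bouza, Quintana and Tammer \cite{BQT} introduced the partition set and a steepest descent method, and they analyzed accumulation points that are \emph{regular}. At such a point every weakly minimal element of $F(x)$ is minimal, and the number of minimal elements is locally constant. Convergence results without regularity have since been reported for conjugate gradient methods \cite{GRPY,RGP} and for proximal gradient methods \cite{RGAV}, the latter with an $O(1/\sqrt{k})$ rate.

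The second group uses quadratic models. It contains a Newton method \cite{GAAZ}, trust-region methods \cite{GGTZ,GGPL}, and the quasi-Newton method of Ghosh, Anshika, Yao and Zhao \cite{GAYZ}, which is our starting point. Theorem 5.3 of \cite{GAYZ} asserts that regular accumulation points are stationary. Theorem 5.6 there asserts superlinear convergence to a regular point, assuming two-sided bounds on the BFGS matrices and a Dennis--Mor\'e type condition; its proof also uses strong convexity. The conclusion of \cite{GAYZ} asks for a quasi-Newton method whose analysis does not need regularity. We know of no earlier superlinear convergence theorem at nonregular points. For $p=1$, where every point is regular, more is known. Prudente and Souza \cite{PS} derive the Dennis--Mor\'e condition for a multiobjective BFGS-type method when all Hessians are positive definite at the limit, and Chen and Yang \cite{CY} obtain fast local convergence with a positive definite aggregated Hessian.

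Near a nonregular point, elements of $F(x)$ can enter and leave the minimal set infinitely often. Example \ref{ex:linear} shows that this can slow the method of \cite{GAYZ} to a linear rate, so the step itself has to be changed. We propose a method with $F(x_{k+1})\prec^l F(x_k)$ for all $k$, and we prove the following results. None of them assumes regularity or any property of the generated matrices.
\begin{enumerate}[(i)]
\item Every accumulation point is stationary (Theorem \ref{thm:global}).
\item With a coordinate secant update, the sequence converges Q-superlinearly as soon as one accumulation point satisfies a strong second-order sufficient condition. The cone need not be polyhedral, and neither the functions nor their Lagrangians need be convex. For H\"older continuous Hessians the error decays doubly exponentially (Theorem \ref{thm:super}).
\item With BFGS updates, the convergence is Q-superlinear for polyhedral cones and locally strongly convex functions with H\"older continuous Hessians. The error is at most $(C/k)^{k/4}$ (Theorem \ref{thm:bfgs}).
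\end{enumerate}
Statements (ii) and (iii) are the main results. The difficulty is that the scalarized model is a minimum of many functions. It is nonconvex even for strongly convex data, and its minimizer may be far away while gaining almost nothing. The main new tool, Proposition \ref{prop:key}, shows that doubling the radius until the model stops improving avoids such steps. We use several classical devices as well, and we credit them where they appear.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:opt} treats first- and second-order optimality conditions. Section \ref{sec:method} presents the method, and Section \ref{sec:conv} proves its convergence. Section \ref{sec:examples} gives examples, and Section \ref{sec:concl} concludes.

\section{Preliminaries and Definitions}\label{sec:prelim}

Our notation is as follows.
\begin{itemize}
\item $[p]=\{1,\dots,p\}$, and $\R^n$ carries the Euclidean norm.
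\item $K\subset\R^m$ is a closed, convex, pointed and solid cone, $K^*$ is its dual cone, and $e\in\inter(K)$ is fixed.
\item $y\preceq z$ means $z-y\in K$, and $y\prec z$ means $z-y\in\inter(K)$.
\item $E$ is the closure of the set of extreme points of the compact convex set $\{\zeta\in K^*:\zeta^\top e=1\}$. For $K=\R^m_+$ and $e=(1,\dots,1)^\top$, it consists of the coordinate vectors.
\item $Y=(\R^m)^p$ is the space of tuples $A=(A^1,\dots,A^p)$, with norm $\|A\|=\max_{i\in[p],\,\zeta\in E}|\zeta^\top A^i|$.
\item $\cS$ is the space of symmetric bilinear maps $B:\R^n\times\R^n\to Y$. Such a map is a list of $mp$ symmetric $n\times n$ matrices. Linear and bilinear maps carry their operator norms.
\end{itemize}

\begin{definition}[Minimal elements and set relations \cite{KTZ,KTH}]
An element $z$ of a set $S\subset\R^m$ belongs to $\Min(S,K)$ if no $y\in S\setminus\{z\}$ has $y\preceq z$. It belongs to $\WMin(S,K)$ if no $y\in S$ has $y\prec z$. We write $S\preceq^l S'$ if $S'\subseteq S+K$, and $S\prec^l S'$ if $S'\subseteq S+\inter(K)$.
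\end{definition}

If $S$ is finite, then for each $z\in S$ there is $y\in\Min(S,K)$ with $y\preceq z$. This is the domination property.

\begin{definition}[Gerstewitz function \cite{KTZ}]
For $y\in\R^m$, let $\G(y)=\min\{t\in\R:y\preceq te\}$.
\end{definition}

Since $K=K^{**}$, we have $\G(y)=\max_{\zeta\in E}\zeta^\top y$. Thus $\G$ is sublinear and monotone. Moreover, $\G(y)\le0$ is equivalent to $y\preceq0$, and $\G(y)<0$ to $y\prec0$. To compare tuples we use the extension of $\G$ to pairs of sets (cf.\ \cite{HR}), together with the merit function used in \cite{GAYZ}:
\[
D(A,A')=\max_{j\in[p]}\min_{i\in[p]}\G(A'^i-A^j),\qquad \varsigma(A)=\min_{i\in[p]}\G(A^i).
\]

\begin{lemma}\label{lem:D}
For tuples in $Y$, the following hold.
\begin{enumerate}[(i)]
\item $D(A,A')<0$ if and only if $\{A'^i\}_{i\in[p]}\prec^l\{A^i\}_{i\in[p]}$.
\item $D(A,A'')\le D(A,A')+D(A',A'')$.
\item $\varsigma(A')\le\varsigma(A)+D(A,A')$, and $D(A,A)=0$.
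\item $|D(A,A')-D(\tilde A,\tilde A')|\le\|A-\tilde A\|+\|A'-\tilde A'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the definitions. For (ii), fix $j$. Choose $i$ with $\G(A'^i-A^j)\le D(A,A')$, then choose $l$ with $\G(A''^l-A'^i)\le D(A',A'')$, and add. The same choice of $i$ gives $\G(A'^i)\le\G(A^j)+D(A,A')$, which proves the inequality in (iii). Hence $D(A,A)\ge0$, and taking $i=j$ gives equality. Part (iv) follows from $|\G(y)-\G(z)|\le\max_{\zeta\in E}|\zeta^\top(y-z)|$.
\end{proof}

\begin{framed}
\noindent The problem considered in this paper is
\[
\preceq^l\text{--}\min_{x\in\R^n}F(x).\tag{SOP}\label{SOP}
\]
A point $\bx$ is a \emph{local weakly minimal solution} if no $x$ in some neighbourhood of $\bx$ satisfies $F(x)\prec^lF(\bx)$.
\begin{assumption}\label{ass}
$F(x)=\{f^1(x),\dots,f^p(x)\}$, where each $f^i:\R^n\to\R^m$ is of class $C^2$.
\end{assumption}
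\end{framed}

Assumption \ref{ass} is in force throughout. We write $f=(f^1,\dots,f^p):\R^n\to Y$, with Jacobian $Jf(x)$ and Hessian $\nabla^2f(x)\in\cS$. We also put
\[
\psi(x,z)=D(f(x),f(z)),
\]
so that $\psi(x,z)<0$ means $F(z)\prec^lF(x)$.

\section{Optimality Conditions for Set-Valued Mappings}\label{sec:opt}

This section has two parts.
\begin{enumerate}[(i)]
\item We recall stationary points and the steepest descent direction.
\item We introduce a second-order condition and derive a growth estimate that is uniform over nearby quadratic models.
\end{enumerate}

\subsection{Partition Sets and Stationary Points}

\begin{definition}[Active indices and partition set \cite{BQT}]
Let $I(x)$ and $I_W(x)$ be the sets of indices $i$ for which $f^i(x)$ lies in $\Min(F(x),K)$ and in $\WMin(F(x),K)$, respectively. Let $r_1,\dots,r_{w(x)}$ be the distinct elements of $\Min(F(x),K)$. The partition set at $x$ is
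\[
P_x=\prod_{j=1}^{w(x)}\{i\in[p]:f^i(x)=r_j\}.
\]
The point $x$ is \emph{regular} if $I(x)=I_W(x)$ and $w$ is constant near $x$.
\end{definition}

\begin{definition}[Stationary point {\cite[Definition 3.5]{GAYZ}}]\label{def:stat}
A point $x$ is \emph{stationary} if there is no pair $(a,u)\in P_x\times\R^n$ with $Jf^{a_j}(x)u\prec0$ for all $j\in[w(x)]$.
\end{definition}

These points are called strongly stationary in \cite{BQT}, where it is shown that they include all local weakly minimal solutions. As in \cite{BQT}, let
\begin{equation}\label{eq:sd}
(a,g)\in\operatorname*{argmin}_{(a,u)\in P_x\times\R^n}\Big\{\max_{j\in[w(x)]}\G(Jf^{a_j}(x)u)+\tfrac12\|u\|^2\Big\},\qquad \chi(x)=\|g\|.
\end{equation}

\begin{lemma}\label{lem:sd}
The number $\chi(x)$ does not depend on the minimizer, and it vanishes if and only if $x$ is stationary. If $\chi(x)>0$, then the unit vector $d=g/\chi(x)$ satisfies
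\begin{equation}\label{eq:descent}
D\big(f(x),f(x)+tJf(x)d\big)\le-t\chi(x)\quad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Comparing $g$ with its positive multiples gives $\max_j\G(Jf^{a_j}(x)g)=-\|g\|^2$. So the optimal value in \eqref{eq:sd} is $-\chi(x)^2/2$. This value is negative exactly when $x$ is not stationary. For each $l\in[p]$, the domination property gives $j$ with $f^{a_j}(x)\preceq f^l(x)$. Then
\[
\G\big(f^{a_j}(x)+tJf^{a_j}(x)d-f^l(x)\big)\le t\,\G(Jf^{a_j}(x)d)\le-t\chi(x).\qedhere
\]
\end{proof}

\subsection{Quadratic Models and a Second-Order Condition}

For $x\in\R^n$ and $B\in\cS$, define
\[
M_{x,B}(u)=f(x)+Jf(x)u+\tfrac12B[u,u],\qquad\theta_{x,B}(u)=D\big(f(x),M_{x,B}(u)\big).
\]
Unlike the subproblem of \cite{GAYZ}, the function $\theta_{x,B}$ allows $f^j(x)$ to be dominated by the model of any $f^i$, including one that is not minimal at $x$. Nearly active pieces play a similar role in difference-of-convex programming \cite{PRA}.

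\begin{definition}[Second-order condition]\label{def:soc}
We say that $B\in\cS$ satisfies (SOC) at $\bx$ if the following holds. For every nonempty finite family of indices $i_l\in I_W(\bx)$, vectors $\zeta_l\in E$ and numbers $\lambda_l>0$ with $\sum_l\lambda_l\zeta_l^\top Jf^{i_l}(\bx)=0$, we have
\[
\sum_l\lambda_l\zeta_l^\top B^{i_l}[d,d]>0\quad\text{for all }d\ne0\text{ such that }\zeta_l^\top Jf^{i_l}(\bx)d=0\text{ for every }l.
\]
\end{definition}

For $B=\nabla^2f(\bx)$ this is the analogue of the strong second-order sufficient condition of nonlinear programming \cite{Rob}, imposed for all multipliers. For $m=p=1$ and a stationary $\bx$, it says that the Hessian is positive definite. It always holds if $B^i[d,d]\in\inter(K)$ for all $i\in I_W(\bx)$ and $d\neq0$, which is the strongly convex case. Example \ref{ex:soc} shows that it is strictly weaker.

Fix $\bx$. For $a\in I_W(\bx)^p$, define the \emph{piece}
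\[
h_a(u)=\max_{j\in[p],\,\zeta\in E}q_{j,\zeta}(u),\qquad q_{j,\zeta}(u)=\zeta^\top\big(M^{a_j}_{x,B}(u)-f^j(x)\big).
\]
Its dependence on $(x,B)$ is suppressed. Let $\partial h_a(u)$ be the convex hull of the gradients $\nabla q_{j,\zeta}(u)$ with $q_{j,\zeta}(u)=h_a(u)$. This set is compact. By Danskin's theorem, if $\phi$ is smooth and $u$ is a local minimizer of $h_a+\phi$, then $-\nabla\phi(u)\in\partial h_a(u)$.

\begin{lemma}\label{lem:growth}
Let $\bx$ be stationary, and let $\cB\subset\cS$ be a compact set whose elements satisfy \textup{(SOC)} at $\bx$. There are $\eta,\gamma\in(0,1]$ such that the following hold whenever $\|x-\bx\|\le\eta$, $\dist(B,\cB)\le\eta$ and $\|u\|,\|v\|\le\eta$.
\begin{enumerate}[(i)]
\item $\theta_{x,B}(u)=\min\{h_a(u):a\in I_W(\bx)^p\}$.
\item If $g\in\partial h_a(u)$ and $\|g\|\le\eta$, then $h_a(v)\ge h_a(u)+g^\top(v-u)+\gamma\|v-u\|^2$.
\item $\theta_{\bx,B}(v)\ge\gamma\|v\|^2$.
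\end{enumerate}
\end{lemma}

\begin{proof}
Each statement remains true when $\eta$ and $\gamma$ are reduced, so we may prove them in turn.

(i) If $i\notin I_W(\bx)$, there is $i'\in I(\bx)$ with $f^{i'}(\bx)\prec f^i(\bx)$. For small $\eta$ we then have $M^{i'}_{x,B}(u)\prec M^i_{x,B}(u)$. So the minimum over $i$ in the definition of $D$ can be restricted to $I_W(\bx)$. Choosing an index $a_j$ for each $j$ turns the max--min into the stated minimum.

(ii) Suppose the statement fails along a sequence with $\eta=\gamma\to0$. We omit the sequence index. Write $v-u=td$ with $t>0$ and $\|d\|=1$. By Carath\'eodory's theorem, $g=\sum_{l=0}^n\lambda_l\nabla q_l(u)$ is a convex combination, where the functions $q_l=q_{j_l,\zeta_l}$ are active at $u$. Put $i_l=a_{j_l}$. Since $q_l(u)=h_a(u)$ and $q_l(v)\le h_a(v)$, the failure of the inequality gives
\begin{equation}\label{eq:fail}
t\nabla q_l(u)^\top d+\tfrac{t^2}2\zeta_l^\top B^{i_l}[d,d]<tg^\top d+\gamma t^2\qquad(0\le l\le n).
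\end{equation}
Pass to a subsequence on which the $i_l$ are constant and $(\lambda_l,\zeta_l,d,B)\to(\bar\lambda_l,\bar\zeta_l,\bar d,\bar B)$. Then $\bar B\in\cB$, $t\to0$, $g\to0$ and $\nabla q_l(u)^\top\to\bar\zeta_l^\top Jf^{i_l}(\bx)$. In particular,
\[
\sum_l\bar\lambda_l\bar\zeta_l^\top Jf^{i_l}(\bx)=0.
\]
Dividing \eqref{eq:fail} by $t$ gives $\bar\zeta_l^\top Jf^{i_l}(\bx)\bar d\le0$ for every $l$. Hence equality holds whenever $\bar\lambda_l>0$. On the other hand, the first-order terms cancel when \eqref{eq:fail} is averaged with the weights $\lambda_l$. Dividing the average by $t^2$ gives $\sum_l\bar\lambda_l\bar\zeta_l^\top\bar B^{i_l}[\bar d,\bar d]\le0$. This contradicts (SOC) for the family of those $l$ with $\bar\lambda_l>0$.

(iii) Let $x=\bx$. The finitely many numbers $h_a(0)$ do not depend on $B$, and they are nonnegative by (i). If $h_a(0)>0$, then $h_a(v)\ge\gamma\|v\|^2$ for small $\eta$.

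If $h_a(0)=0$, then $f^{a_j}(\bx)\preceq f^j(\bx)$ for all $j$. Choose $j_1,\dots,j_{w(\bx)}$ with $f^{j_l}(\bx)=r_l$. Minimality forces $f^{a_{j_l}}(\bx)=r_l$. Thus $(a_{j_l})_l\in P_{\bx}$, and all the functions $q_{j_l,\zeta}$ are active at $0$. By stationarity, no vector has a negative inner product with all their gradients. The separation theorem gives $0\in\partial h_a(0)$, and (ii) gives $h_a(v)\ge\gamma\|v\|^2$. Now apply (i).
\end{proof}

\section{Quasi-Newton Method for (SOP)}\label{sec:method}

We first study the rule that determines the radius of the step. We then state the method and show that it is well defined.

\subsection{Properties of the Model Decrease}

The model decrease within radius $\rho$ is
\[
\pi_{x,B}(\rho)=-\min_{\|u\|\le\rho}\theta_{x,B}(u).
\]
It is nonnegative and nondecreasing in $\rho$. Let $x$ be nonstationary. Taking $u=\rho d/(1+\|B\|)$, with $d$ from Lemma \ref{lem:sd}, and using Lemma \ref{lem:D}(iv), we obtain
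\begin{equation}\label{eq:cauchy}
\pi_{x,B}(\rho)\ge\frac{\rho^2}{2(1+\|B\|)}\qquad\text{for }0<\rho\le\chi(x).
\end{equation}

\begin{definition}[Plateau radius]
For a nonstationary $x$, let $\rho(x,B)$ be the smallest number $\rho$ among $\chi(x),2\chi(x),4\chi(x),\dots$ that satisfies $\pi_{x,B}(2\rho)=\pi_{x,B}(\rho)$. If there is none, put $\rho(x,B)=\infty$.
\end{definition}

Suppose $\rho(x,B)$ is finite and $u$ minimizes $\theta_{x,B}$ over the ball of this radius. Then $u\ne0$ by \eqref{eq:cauchy}, and
\begin{equation}\label{eq:plateau}
\theta_{x,B}(u)\le\theta_{x,B}(v)\quad\text{whenever }\|v\|\le2\|u\|.
\end{equation}
Doubling a radius within an iteration is a classical trust-region device \cite[Chapter 6]{DS}. The next proposition shows that here it yields a decrease of order $\|u\|^2$, in addition to \eqref{eq:plateau}.

\begin{proposition}\label{prop:key}
Let $\bx$, $\cB$ and $\eta$ be as in Lemma \ref{lem:growth}. There is $c\in(0,1)$ with the following property. Let $x$ be nonstationary, $\|x-\bx\|\le\eta$ and $\dist(B,\cB)\le\eta$. If $0<R\le\eta$ and $\pi_{x,B}(R)<cR^2/4$, then $\rho=\rho(x,B)$ is finite and
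\[
c\rho^2\le\pi_{x,B}(\rho)\le\pi_{x,B}(R).
\]
\end{proposition}

\begin{proof}
We drop the subscripts $x,B$. Let $N=|I_W(\bx)|^p$ be the number of pieces. Let $c_0>0$ be a lower bound for $1/(2+2\|B\|)$ over $\dist(B,\cB)\le\eta$. Put
\[
c=16^{-N-1}\min\{c_0,\gamma^2\},\qquad R_l=2^l\chi(x).
\]
We claim that, for every $L\ge0$,
\begin{equation}\label{eq:claim}
R_L\le\eta\ \text{ and }\ \pi(R_0)<\pi(R_1)<\dots<\pi(R_L)\quad\Longrightarrow\quad\pi(R_L)\ge cR_L^2.
\end{equation}
Put $\delta=\pi(R_L)$. If $L\le2N$, then \eqref{eq:cauchy} gives $\delta\ge c_0R_0^2\ge16^{-N}c_0R_L^2$. The claim is also clear if $2\sqrt\delta\ge R_L$. So assume that $L>2N$ and $2\sqrt\delta<R_L$.

For $1\le l\le L$, let $v_l$ minimize $\theta$ over the ball of radius $R_l$. Then $\theta(v_l)<0$. Since $\pi(R_l)>\pi(R_{l-1})$, we also have $R_{l-1}<\|v_l\|\le R_l$. Consider the $N+1$ indices $L,L-2,\dots,L-2N$. By Lemma \ref{lem:growth}(i), two of them, say $l<l'$, share a piece:
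\[
h_a(v_l)=\theta(v_l)<0,\qquad h_a(v_{l'})=\theta(v_{l'})<0.
\]
As $l\le l'-2$, we have $\|v_l\|\le R_L/4$ and
\begin{equation}\label{eq:far}
\|v_{l'}-v_l\|>R_{l'-1}-R_l\ge R_l\ge4^{-N}R_L.
\end{equation}

Let $u$ minimize $h_a+\|\cdot-v_l\|^2$ over the ball of radius $R_L$. On this ball $h_a\ge\theta\ge-\delta$, so comparison with $v_l$ gives $\|u-v_l\|\le\sqrt\delta$. Thus $u$ is an interior point. Therefore $g=2(v_l-u)\in\partial h_a(u)$, and $\|g\|\le2\sqrt\delta\le\eta$. With $t=\|v_{l'}-u\|$, Lemma \ref{lem:growth}(ii) gives
\[
0>h_a(v_{l'})\ge-\delta-2\sqrt\delta\,t+\gamma t^2.
\]
Hence $t\le3\sqrt\delta/\gamma$ and $\|v_{l'}-v_l\|\le4\sqrt\delta/\gamma$. Together with \eqref{eq:far}, this yields $\delta\ge16^{-N-1}\gamma^2R_L^2$ and proves \eqref{eq:claim}.

Now let $\pi(R)<cR^2/4$. By \eqref{eq:cauchy}, $R>\chi(x)$. Choose $L\ge0$ with $R/2<R_L\le R$. Then $\pi(R_L)<cR_L^2$, so by \eqref{eq:claim} the values $\pi(R_0),\dots,\pi(R_L)$ are not strictly increasing. Thus $\rho=R_l$ for some $l<L$, and $\pi(\rho)\le\pi(R)$. The values up to $\pi(R_l)$ are strictly increasing, by the definition of $\rho$. Applying \eqref{eq:claim} with $l$ in place of $L$ completes the proof.
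\end{proof}

\subsection{The Algorithm}

The method is given in Algorithm \ref{alg}. We write $M_k,\theta_k,\pi_k,\rho_k$ for the objects associated with $(x_k,B_k)$. Step 5 is a prox-linear step, in the sense of composite optimization \cite{LW}, for the function $\psi(x_k,\cdot)$.

\begin{algorithm}[!htb]
\caption{Quasi-Newton method with the plateau radius for \eqref{SOP}}\label{alg}
\begin{description}
\item[Step 1. Initialization.] Choose $x_0\in\R^n$ and $B_0\in\cS$. Set $\Delta_0=1$ and $k=0$.
\item[Step 2. Stopping criterion.] Compute $\chi(x_k)$ from \eqref{eq:sd}. If $\chi(x_k)=0$, stop.
\item[Step 3. Trial step.] Starting from $\rho=\chi(x_k)$, double $\rho$ until $\rho>\Delta_k$ or $\pi_k(2\rho)=\pi_k(\rho)$. If the final $\rho$ is at most $\Delta_k$, that is, if $\rho_k\le\Delta_k$, let the \emph{trial step} $u_k$ minimize $\theta_k$ over $\|u\|\le\rho_k$. Otherwise there is no trial step; go to Step 5.
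\item[Step 4. Full iteration.] If $\psi(x_k,x_k+u_k)\le-\|u_k\|^3$, set $s_k=u_k$ and $\Delta_{k+1}=\|s_k\|/4$, and go to Step 6. Otherwise go to Step 5.
\item[Step 5. Safeguard iteration.] For $t=1,\frac12,\frac14,\dots$, compute a minimizer $v$ of $\theta_{x_k,0}(v)+\|v\|^2/(2t)$, until $\psi(x_k,x_k+v)\le\frac12\theta_{x_k,0}(v)$. Set $s_k=v$ and $\Delta_{k+1}=1$.
\item[Step 6. Update.] Set $x_{k+1}=x_k+s_k$. Compute $B_{k+1}$ by Rule C or Rule B. Increase $k$ by one and go to Step 2.
\end{description}
\end{algorithm}

One of the two rules below is used throughout a run. Each acts separately on the matrix $B^\varphi_k$ of each of the $mp$ scalar components $\varphi$ of $f$.

\medskip\noindent\textbf{Rule C (coordinate secant update).}
Let $\iota=1+(k\bmod n)$, and let $d$ be the $\iota$-th coordinate vector. Obtain $B^\varphi_{k+1}$ from $B^\varphi_k$ by replacing its $\iota$-th row and column with
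\[
\frac{\nabla\varphi(x_{k+1}+\|s_k\|d)-\nabla\varphi(x_{k+1})}{\|s_k\|}.
\]
This is a symmetric form of the cyclic update in Polak's secant method \cite{Pol}. It applies to every cone $K$ and uses one extra Jacobian per iteration.

\medskip\noindent\textbf{Rule B (BFGS update).}
Here $K$ is polyhedral, so $E$ is finite. Replace each $f^i$ by $(\zeta^\top f^i)_{\zeta\in E}$, ordered componentwise. This changes neither the order relations nor $\psi$ and $\chi$. So under Rule B we take $K=\R^m_+$ and $e=(1,\dots,1)^\top$.

The matrices $B_0^\varphi$ are chosen positive definite. If there is a trial step $u=u_k$, accepted or not, let $y=\nabla\varphi(x_k+u)-\nabla\varphi(x_k)$. If $y^\top u>\|y\|^2/(k+1)$, put
\[
\hat B^\varphi_k=B^\varphi_k-\frac{B^\varphi_kuu^\top B^\varphi_k}{u^\top B^\varphi_ku}+\frac{yy^\top}{y^\top u}.
\]
In all other cases put $\hat B^\varphi_k=B^\varphi_k$. Set $B_{k+1}=\hat B_k$, except that at the 1st, 2nd, 4th, 8th, \dots\ safeguard iteration all matrices of $B_{k+1}$ are \emph{reset} to the identity.

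All matrices remain positive definite. Skipping updates follows the idea of \cite{LF}, and updating along rejected steps follows \cite{BKS}.

\begin{proposition}\label{prop:well}
Algorithm \ref{alg} is well defined. At every iteration at which it does not stop, $s_k\ne0$ and
\begin{equation}\label{eq:suff}
\psi(x_k,x_{k+1})\le-\min\{\|s_k\|^3,\|s_k\|^2/4\}.
\end{equation}
In particular, $F(x_{k+1})\prec^lF(x_k)$. Moreover, for each bounded set there is $t_*>0$ such that every safeguard iteration with $x_k$ in that set satisfies
\begin{equation}\label{eq:safe}
2\psi(x_k,x_{k+1})\le\min_{v\in\R^n}\big\{\theta_{x_k,0}(v)+\|v\|^2/(2t_*)\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Step 3 is finite because $\chi(x_k)>0$, and trial steps are nonzero by \eqref{eq:cauchy}. This settles full iterations.

In Step 5, a minimizer $v$ exists because $\theta_{x_k,0}(v)\ge-\|Jf(x_k)\|\|v\|$. The minimum is negative by \eqref{eq:descent}. Hence $v\ne0$, $\|v\|^2\le-2t\theta_{x_k,0}(v)$ and $\|v\|\le2\|Jf(x_k)\|$. Let $L\ge1$ bound $\|\nabla^2f\|$ on the ball of radius $2\|Jf(x_k)\|$ about $x_k$. Lemma \ref{lem:D}(iv) gives
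\[
\psi(x_k,x_k+v)\le\theta_{x_k,0}(v)+\tfrac L2\|v\|^2\le(1-Lt)\,\theta_{x_k,0}(v).
\]
So Step 5 ends with some $t\ge1/(4L)$, and \eqref{eq:suff} holds. One value of $L$ serves for all $x_k$ in a bounded set, which gives \eqref{eq:safe} with $t_*=1/(4L)$.
\end{proof}

\begin{remark}\label{rem:cost}
We assume that the subproblems are solved exactly. Each one splits into at most $p^p$ minimax problems, one for each choice of $(a_1,\dots,a_p)$. This family can be larger than the partition set enumerated in \cite{BQT,GAYZ}, which can itself have exponential size. The minimax problems are convex in Step 5 and under Rule B. Under Rule C they may be nonconvex. Steps 2 and 3 need no evaluations of $f$ or $Jf$ away from $x_k$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

If Algorithm \ref{alg} stops, it does so at a stationary point. In this section $\{x_k\}$ is an infinite sequence generated by it. By Lemma \ref{lem:D}(ii) and \eqref{eq:suff},
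\begin{equation}\label{eq:mono}
\psi(x_k,x_l)\le0\qquad\text{for }k\le l.
\end{equation}
If iterations $k$ and $k+1$ are both full, then $\|s_{k+1}\|\le\|s_k\|/4$. Consequently, if all late iterations are full, then $x_k$ converges to some $\bx$ and
\begin{equation}\label{eq:equiv}
\tfrac23\|s_k\|\le\|x_k-\bx\|\le\tfrac43\|s_k\|\qquad\text{for large }k.
\end{equation}

\begin{lemma}\label{lem:matrices}
Under Rule B, $\|B_k\|=O(k^2)$. Under Rule C and for $k\ge n$, each entry of $B_k$ is an average of the corresponding entry of $\nabla^2f$ over points within distance $\sum_{l=k-n}^{k-1}\|s_l\|$ of $x_k$. In particular, under Rule C, $x_k\to\bx$ implies $B_k\to\nabla^2f(\bx)$.
\end{lemma}

\begin{proof}
The BFGS update at iteration $k$ raises the largest eigenvalue by at most $\|y\|^2/y^\top u<k+1$. Under Rule C, each entry was last replaced at some iteration $l\in\{k-n,\dots,k-1\}$. Its value is the average of a second derivative over a segment of length $\|s_l\|$ that starts at $x_{l+1}$.
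\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Under either rule, every accumulation point $\bx$ of $\{x_k\}$ is stationary. If in addition $\nabla^2f(\bx)$ satisfies \textup{(SOC)} at $\bx$, then $\bx$ is a local weakly minimal solution of \eqref{SOP} and $x_k\to\bx$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:D}(iii), the sequence $\varsigma(f(x_k))$ decreases to $\varsigma(f(\bx))$, and $\psi(x_k,x_{k+1})\to0$. By \eqref{eq:suff}, $s_k\to0$. Suppose that $\bar\chi=\chi(\bx)>0$, and let $d$ be the unit vector given by Lemma \ref{lem:sd} at $\bx$. We distinguish two cases.

\emph{Case 1: there are infinitely many safeguard iterations.}
Let $k'$ be the first safeguard iteration with $k'\ge k$. Iterations $k,\dots,k'-1$ are full, so $\|x_{k'}-x_k\|\le\frac43\|s_k\|\to0$. Hence $x_k\to\bx$ along a subsequence of safeguard iterations. Put $v=t_*\bar\chi d$ in \eqref{eq:safe} and pass to the limit along this subsequence. Since $\theta_{x,0}(v)$ is continuous in $x$, \eqref{eq:descent} gives $0\le-t_*\bar\chi^2/2$, a contradiction.

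\emph{Case 2: all late iterations are full.}
Then $x_k\to\bx$ and $\|s_k\|=O(4^{-k})$. By Lemma \ref{lem:matrices}, $\|B_k\|\|s_k\|\to0$. Therefore
\[
\theta_k(v)=\psi(x_k,x_k+v)+o(\|s_k\|)\qquad\text{uniformly for }\|v\|\le2\|s_k\|.
\]
Put $z_k=\bx+\frac12\|s_k\|d$. By \eqref{eq:equiv}, $\|z_k-x_k\|\le2\|s_k\|$. By \eqref{eq:mono}, $\psi(x_{k+1},\bx)\le0$. Using \eqref{eq:plateau}, Lemma \ref{lem:D}(ii) and \eqref{eq:descent} in turn, we get
\begin{align*}
\psi(x_k,x_{k+1})&\le\psi(x_k,z_k)+o(\|s_k\|)\\
&\le\psi(x_k,x_{k+1})+\psi(x_{k+1},\bx)+\psi(\bx,z_k)+o(\|s_k\|)\\
&\le\psi(x_k,x_{k+1})-\tfrac12\bar\chi\|s_k\|+o(\|s_k\|).
\end{align*}
This is again a contradiction. So $\bx$ is stationary.

Now assume (SOC). Lemma \ref{lem:growth}(iii) with $\cB=\{\nabla^2f(\bx)\}$ gives $\psi(\bx,\bx+v)\ge\gamma\|v\|^2-o(\|v\|^2)$. So there is $R>0$ with $\psi(\bx,x)>0$ for $0<\|x-\bx\|\le R$, and $\bx$ is a local weakly minimal solution. By \eqref{eq:mono}, every accumulation point $x'$ satisfies $\psi(\bx,x')\le0$. Thus $\bx$ is the only one within distance $R$ of $\bx$, and only finitely many iterates satisfy $R/2\le\|x_k-\bx\|\le R$. Since $s_k\to0$, the sequence eventually stays within distance $R/2$ of $\bx$. Hence it converges to $\bx$.
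\end{proof}

To obtain rates, we compare consecutive models. At an iteration with a trial step, put
\[
\sigma_k=\max_{0\le t\le1}\frac{\|(\nabla^2f(x_k+tu_k)-B_k)[u_k,\cdot\,]\|}{\|u_k\|},\qquad\varepsilon_k=2\sigma_k+\|B_{k+1}-B_k\|.
\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\|f(x_k+u_k)-M_k(u_k)\|\le\tfrac12\sigma_k\|u_k\|^2,\\
\|Jf(x_k+u_k)-Jf(x_k)-B_k[u_k,\cdot\,]\|\le\sigma_k\|u_k\|.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:step}
Let $x_k\to\bx$, and let $\cB,\eta,c$ be as in Proposition \ref{prop:key}. There is a sequence $\omega_k\to0$ such that the following hold for every large $k$ with $\dist(B_k,\cB)\le\eta$.
\begin{enumerate}[(i)]
\item $\rho_k\le\omega_k$. In particular, a trial step exists if iteration $k-1$ was a safeguard iteration.
\item If a trial step exists and $\sigma_k\le c$, then iteration $k$ is full.
\item If iteration $k-1$ was full and $\varepsilon_{k-1}\le c/32$, then a trial step exists and
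\begin{equation}\label{eq:ratio}
\|u_k\|^2\le\frac{2\varepsilon_{k-1}}{c}\,\|s_{k-1}\|^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define $\omega_k\ge0$ by $c\omega_k^2=2\|f(x_k)-f(\bx)\|+\eta\|Jf(x_k)-Jf(\bx)\|$. For $\|v\|\le\eta$, Lemmas \ref{lem:D}(iv) and \ref{lem:growth}(iii) give
\[
\theta_k(v)\ge\theta_{\bx,B_k}(v)-c\omega_k^2\ge-c\omega_k^2.
\]
For large $k$, Proposition \ref{prop:key} therefore applies with $R=\eta$ and yields
\begin{equation}\label{eq:quad}
c\rho_k^2\le\pi_k(\rho_k)\le c\omega_k^2.
\end{equation}
After a safeguard iteration we have $\Delta_k=1\ge\omega_k$.

(ii) By \eqref{eq:quad} and \eqref{eq:taylor},
\[
\psi(x_k,x_k+u_k)\le-c\|u_k\|^2+\tfrac12\sigma_k\|u_k\|^2\le-\tfrac c2\|u_k\|^2.
\]
The right-hand side is at most $-\|u_k\|^3$ once $\omega_k\le c/2$.

(iii) Write $s=s_{k-1}$, and let $\|v\|\le\|s\|$. By \eqref{eq:plateau} and Lemma \ref{lem:D}(ii),
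\[
\theta_{k-1}(s)\le\theta_{k-1}(s+v)\le\theta_{k-1}(s)+D\big(M_{k-1}(s),M_{k-1}(s+v)\big).
\]
So the last term is nonnegative. Next,
\begin{align*}
M_k(v)-M_{k-1}(s+v)={}&f(x_k)-M_{k-1}(s)+\big(Jf(x_k)-Jf(x_{k-1})-B_{k-1}[s,\cdot\,]\big)v\\
&+\tfrac12(B_k-B_{k-1})[v,v].
\end{align*}
By \eqref{eq:taylor}, this has norm at most $\varepsilon_{k-1}\|s\|^2$. We use this bound at $0$ and at $v$ in Lemma \ref{lem:D}(iv) and obtain
\[
\theta_k(v)=D\big(M_k(0),M_k(v)\big)\ge-2\varepsilon_{k-1}\|s\|^2.
\]
Thus $\pi_k(\|s\|)\le2\varepsilon_{k-1}\|s\|^2\le c\|s\|^2/16$. For large $k$, Proposition \ref{prop:key} applies with $R=\|s\|$ and gives $c\rho_k^2\le2\varepsilon_{k-1}\|s\|^2$. Hence $\rho_k\le\|s\|/4=\Delta_k$, and \eqref{eq:ratio} holds.
\end{proof}

The proof of (iii) does not compare the minimal indices at $x_{k-1}$ and at $x_k$. The triangle inequality for $D$ takes the place of that comparison, which is why regularity is not needed.

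\begin{theorem}[Superlinear convergence]\label{thm:super}
Let $\{x_k\}$ be generated with Rule C. Let $\bx$ be an accumulation point such that $\nabla^2f(\bx)$ satisfies \textup{(SOC)} at $\bx$. Then $\bx$ is a local weakly minimal solution of \eqref{SOP}, all but finitely many iterations are full, $x_k\to\bx$, and
\[
\lim_{k\to\infty}\frac{\|x_{k+1}-\bx\|}{\|x_k-\bx\|}=0.
\]
If $\nabla^2f$ is H\"older continuous near $\bx$ with exponent $\alpha\in(0,1]$, then there are $C>0$ and $\kappa\in(0,1)$ such that
\[
\|x_k-\bx\|\le C\kappa^{\tau^k},\qquad\text{where }\tau>1\text{ solves }\tau^{n+1}=\tau^n+\alpha/2.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:global}, $\bx$ is a stationary point and a local weakly minimal solution, and $x_k\to\bx$. By Lemma \ref{lem:matrices}, $B_k\to\nabla^2f(\bx)$. So Lemma \ref{lem:step}, with $\cB=\{\nabla^2f(\bx)\}$, applies to all large $k$.

By part (i) of that lemma, the trial steps tend to zero. Hence $\sigma_k\to0$ and $\varepsilon_k\to0$ along the iterations that have a trial step. For large $k$ a trial step exists: by part (i) if iteration $k-1$ was a safeguard iteration, and by part (iii) if it was full. By part (ii), iteration $k$ is then full. Now \eqref{eq:ratio} gives $\|s_{k+1}\|/\|s_k\|\to0$, and \eqref{eq:equiv} gives Q-superlinear convergence.

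In the H\"older case, Lemma \ref{lem:matrices} and the geometric decay of the steps give $\varepsilon_k=O(\|s_{k-n}\|^\alpha)$. By \eqref{eq:ratio}, there is $C_1>0$ with
\[
\|s_{k+1}\|\le C_1\|s_k\|\,\|s_{k-n}\|^{\alpha/2}\qquad\text{for large }k.
\]
The numbers $z_k=C_1^{2/\alpha}\|s_k\|$ thus satisfy $z_k<1$ and $z_{k+1}\le z_kz_{k-n}^{\alpha/2}$ for large $k$. Choose $\kappa<1$ such that $z_k\le\kappa^{\tau^k}$ for $n+1$ consecutive large indices. The equation for $\tau$ carries this bound to all later indices, and \eqref{eq:equiv} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:finite}
Suppose every $f^i$ is quadratic and $\nabla^2f^i[d,d]\in\inter(K)$ for all $d\ne0$. Then Algorithm \ref{alg} with Rule C stops after finitely many iterations.
\end{corollary}

\begin{proof}
The function $\varsigma\circ f$ is coercive, so an infinite sequence would have an accumulation point, and Theorem \ref{thm:super} would apply. For $k\ge n$ we have $B_k=\nabla^2f$ and $\varepsilon_k=0$. Then \eqref{eq:ratio} gives a zero trial step, which is impossible.
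\end{proof}

\begin{remark}
The proofs of Theorems \ref{thm:global} and \ref{thm:super} also apply to the Newton choice $B_k=\nabla^2f(x_k)$. For Lipschitz Hessians we then have $\varepsilon_k=O(\|s_k\|)$, so the Q-order is at least $3/2$. The same order is obtained for generalized min--max problems in \cite{PQS}.
\end{remark}

We turn to Rule B. BFGS matrices need not converge to the Hessians, and we do not know in advance that $\sum_k\|s_k\|^\alpha$ is finite. We therefore use the potential of Byrd and Nocedal \cite{BN} relative to the current Hessian, and we count safeguard iterations. For $B,H\in\cS$ with positive definite matrices, put
\[
\Psi(B,H)=\sum_\varphi\Big(\tr\big((H^\varphi)^{-1}B^\varphi\big)-\ln\det\big((H^\varphi)^{-1}B^\varphi\big)\Big).
\]
At iterations without a trial step we set $u_k=0$.

\begin{lemma}\label{lem:bfgs}
Let $x_k\to\bx$ under Rule B. Let $U$ be a closed ball about $\bx$ on which all matrices $\nabla^2\varphi$ are positive definite and H\"older continuous with exponent $\alpha\in(0,1]$. Put $Z_k=\Psi(B_k,\nabla^2f(x_k))$ and $\mu_k=\|u_k\|^\alpha+\|s_k\|^\alpha$. There is $C_0>0$ such that, for every large $k$ with $x_k+u_k\in U$, some $\delta_k\ge0$ satisfies the following.
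\begin{enumerate}[(i)]
\item $\Psi(\hat B_k,\nabla^2f(x_{k+1}))\le\exp(C_0\mu_k)Z_k-\delta_k$.
\item If there is a trial step and $B_k$ lies in a compact set $\cB$ of positive definite tuples, then
\[
2\sigma_k+\|\hat B_k-B_k\|\le C_{\cB}\big(\sqrt{\delta_k}+\|u_k\|^\alpha\big),
\]
where $C_{\cB}$ does not depend on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cH$ be the convex hull of $\nabla^2f(U)$, a compact set of positive definite tuples. Since $t-\ln t\ge\max\{1,t/2\}$ for $t>0$, the quantity $1+\sum_\varphi\tr B^\varphi$ is at most a constant times $\Psi(B,H)$ for $H\in\cH$. Matrix inversion and $\ln\det$ are Lipschitz on $\cH$. Hence there is $C$, independent of $B$, with
\begin{equation}\label{eq:change}
\Psi(B,H')\le(1+C\|H-H'\|)\,\Psi(B,H)\qquad(H,H'\in\cH).
\end{equation}
If there is no trial step, this proves (i) with $\delta_k=0$.

Otherwise let $H=\int_0^1\nabla^2f(x_k+tu_k)\,dt\in\cH$, and fix $\varphi$. Then $y=H^\varphi u_k$, so $y^\top u_k\ge\|y\|^2/\|H^\varphi\|$. Thus the update is not skipped for large $k$. Let $A$ and $\hat A$ be obtained from $B_k^\varphi$ and $\hat B_k^\varphi$ by multiplying on both sides by $(H^\varphi)^{-1/2}$. Let $d$ be the unit vector along $(H^\varphi)^{1/2}u_k$. Write $Ad=bd+z$, with $b=d^\top Ad$ and $z\perp d$. The BFGS formula becomes
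\[
\hat A-A=dd^\top-\frac{Add^\top A}{b}=(1-b)dd^\top-dz^\top-zd^\top-\frac{zz^\top}{b}.
\]
Therefore $\tr\hat A=\tr A+1-b-\|z\|^2/b$ and $\det\hat A=(\det A)/b$. Summing over the components gives
\[
\delta_k:=\Psi(B_k,H)-\Psi(\hat B_k,H)=\sum_\varphi\big(b-1-\ln b+\|z\|^2/b\big)\ge0.
\]
Both $\nabla^2f(x_k)$ and $\nabla^2f(x_{k+1})$ are within $O(\mu_k)$ of $H$. Two applications of \eqref{eq:change} prove (i).

If $B_k\in\cB$, then $b$ stays in a compact subset of $(0,\infty)$ and $z$ is bounded. So $|b-1|+\|z\|=O(\sqrt{\delta_k})$. It follows that $\|\hat A-A\|$ and $\|Ad-d\|$ are $O(\sqrt{\delta_k})$. The same then holds for $\|\hat B_k-B_k\|$ and for $\|(B_k-H)[u_k,\cdot\,]\|/\|u_k\|$. Finally, $\|\nabla^2f(x_k+tu_k)-H\|=O(\|u_k\|^\alpha)$ for $0\le t\le1$, which proves (ii).
\end{proof}

\begin{theorem}[Superlinear convergence with BFGS matrices]\label{thm:bfgs}
Let $K$ be polyhedral, and let $\{x_k\}$ be generated with Rule B. Let $\bx$ be an accumulation point. Suppose that the Hessians of the functions $\zeta^\top f^i$, for $\zeta\in E$ and $i\in[p]$, are positive definite at $\bx$ and H\"older continuous near $\bx$. Then $\bx$ is a local weakly minimal solution of \eqref{SOP}, all but finitely many iterations are full, and $x_k\to\bx$ Q-superlinearly. Moreover, there is $C>0$ with
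\[
\|x_k-\bx\|\le(C/k)^{k/4}\qquad\text{for all }k\ge1.
\]
\end{theorem}

\begin{proof}
Every positive definite tuple satisfies (SOC). By Theorem \ref{thm:global}, $\bx$ is a stationary point and a local weakly minimal solution, and $x_k\to\bx$. Take $U$ and $\cH$ as in Lemma \ref{lem:bfgs} and its proof. Suppose that this lemma applies at iterations $k_0,\dots,k$ and that none of them has a reset. Then induction on part (i) gives
\begin{equation}\label{eq:budget}
Z_{k+1}+\sum_{l=k_0}^k\delta_l\le\exp\Big(C_0\sum_{l=k_0}^k\mu_l\Big)Z_{k_0}.
\end{equation}

\emph{Step 1: there are finitely many safeguard iterations.}
Let $Z_*$ be the maximum of $\Psi(B,H)$ over $H\in\cH$ when all matrices of $B$ are the identity. Put
\[
\cB=\{B:\Psi(B,H)\le2Z_*\text{ for some }H\in\cH\}.
\]
This is a compact set of positive definite tuples. Let $c$ and $\omega_k$ be given by Lemma \ref{lem:step} for $\cB$. For large $k$ with $B_k\in\cB$ we have $\|u_k\|\le\omega_k$, so Lemma \ref{lem:bfgs} applies. By its part (ii), there is $\delta_*>0$ such that, at every large such $k$ with a trial step,
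\begin{equation}\label{eq:good}
\delta_k\le\delta_*\quad\Longrightarrow\quad2\sigma_k+\|\hat B_k-B_k\|\le c/32.
\end{equation}

Fix an integer $T>2Z_*/\delta_*$, and suppose that there are infinitely many safeguard iterations. Then there are arbitrarily large $k_0$ such that iteration $k_0-1$ has a reset and the next $T$ safeguard iterations have none. Let $k_1$ be the last of these $T$ iterations. We have $Z_{k_0}\le Z_*$ and $B_{k_0}\in\cB$.

The interval $[k_0,k_1]$ consists of $T$ safeguard iterations and at most $T$ runs of full iterations. Hence
\[
\sum_{l=k_0}^{k_1}\|s_l\|^\alpha\le T\Big(1+\frac1{1-4^{-\alpha}}\Big)\sup_{l\ge k_0}\|s_l\|^\alpha.
\]
Accepted trial steps equal $s_l$. At most $T$ trial steps are rejected, and they satisfy $\|u_l\|\le\omega_l$ if $B_l\in\cB$. We may therefore take $k_0$ so large that the following holds: if $k\le k_1$ and $B_{k_0},\dots,B_k\in\cB$, then $C_0\sum_{l=k_0}^k\mu_l\le\ln2$. In that case \eqref{eq:budget} gives $B_{k+1}\in\cB$. By induction, $B_k\in\cB$ throughout $[k_0,k_1]$, and
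\begin{equation}\label{eq:total}
\sum_{l=k_0}^{k_1}\delta_l\le2Z_*.
\end{equation}

Consider a safeguard iteration $k\in[k_0,k_1]$.
\begin{itemize}
\item If its trial step was rejected, then $\delta_k>\delta_*$, by Lemma \ref{lem:step}(ii) and \eqref{eq:good}.
\item If it had no trial step, then iteration $k-1$ was full, by Lemma \ref{lem:step}(i). In particular $k-1\ge k_0$. Then $\delta_{k-1}>\delta_*$, by Lemma \ref{lem:step}(iii) and \eqref{eq:good}.
\end{itemize}
The first case yields the index of a safeguard iteration and the second that of a full iteration, so the $T$ indices obtained are distinct. Thus the sum in \eqref{eq:total} exceeds $T\delta_*>2Z_*$, a contradiction.

\emph{Step 2: the rate.}
For large $k$ there are no resets, $u_k=s_k$, and the steps decay geometrically. So $\sum_k\mu_k<\infty$. By \eqref{eq:budget}, $\{Z_k\}$ is bounded and $\sum_k\delta_k<\infty$. Hence all $B_k$ lie in some compact set of positive definite tuples. Apply Lemmas \ref{lem:bfgs}(ii) and \ref{lem:step}(iii) with this set. They give $\sum_k\varepsilon_k^2<\infty$ and then, for some $k_2$,
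\[
S:=\sum_{k\ge k_2}\Big(\frac{\|s_{k+1}\|}{\|s_k\|}\Big)^4<\infty.
\]
With \eqref{eq:equiv}, this proves Q-superlinear convergence. The arithmetic--geometric mean inequality gives $\|s_{k_2+l}\|\le\|s_{k_2}\|(S/l)^{l/4}$ for $l\ge1$. The shift by $k_2$ and the factor in \eqref{eq:equiv} are absorbed by enlarging $C$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

The examples below are worked out exactly. The first two concern Algorithm 1 of \cite{GAYZ}, run with zero stopping tolerance. That method minimizes
\[
\max_{j\in[w(x_k)]}\G\big(Jf^{a_j}(x_k)u+\tfrac12B_k^{a_j}[u,u]\big)
\]
over $(a,u)\in P_{x_k}\times\R^n$. It then backtracks from $t=1$ until $f^{a_j}(x_k+tu)\preceq f^{a_j}(x_k)+\beta tJf^{a_j}(x_k)u$ for all $j$, and it applies the BFGS formula. It keeps one matrix for each $f^i$. This causes no ambiguity in these two examples, because all components of each $f^i$ have the same Hessian.

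\begin{example}[Regularity cannot be deleted from {\cite[Theorem 5.6]{GAYZ}}]\label{ex:linear}
Let $K=\R^2_+$, $e=(1,1)^\top$ and $\beta\in(0,\frac12)$. Choose $\nu\in(0,\frac12)$ with $\beta\le(1-\nu^2)/2$. The form $q(\xi_1,\xi_2)=\xi_1^2+2\nu\xi_1\xi_2+\xi_2^2/4$ is positive definite. For $x=(\xi_1,\xi_2)$, put
\[
f^1(x)=\tfrac12\|x\|^2e,\qquad f^2(x)=\begin{pmatrix}q(\xi_1,\xi_2)\\1+q(\xi_1-1,\xi_2)\end{pmatrix},\qquad f^3(\xi_1,\xi_2)=f^2(\xi_2,\xi_1).
\]
Start the method of \cite{GAYZ} with the exact Hessians. The BFGS formula leaves them unchanged.

At $x=(0,t)$ with $0<t\le1$, the first components of $f^1,f^2,f^3$ are $t^2/2$, $t^2/4$ and $t^2$. The second components of $f^2$ and $f^3$ are at least $1$. Hence $I(x)=\{1,2\}$, and $P_x$ has one element.

Consider $z=(\nu t,0)$. From $x$ to $z$, both components of $f^2$ decrease by $(\frac14-\nu^2)t^2$. Those of $f^1$ decrease by the larger amount $\frac12(1-\nu^2)t^2$. At $z$, the gradients of the two components of $f^2$ are $\nu t\,\nabla q(1,0)$ and $(\nu t-1)\nabla q(1,0)$, which point in opposite directions. So $u=z-x$ is the unique solution of the subproblem. The directional derivatives at $x$ along $u$ are $-2(\frac14-\nu^2)t^2$ for $f^2$ and $-t^2$ for $f^1$. Therefore the unit step is accepted.

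By symmetry, the iterates are
\[
(0,1),\ (\nu,0),\ (0,\nu^2),\ (\nu^3,0),\ \dots
\]
They converge to the weakly minimal solution $0$ at the exact linear rate $\nu$, while $I(x_k)$ alternates between $\{1,2\}$ and $\{1,3\}$. The limit is not regular, since $F(0)=\{(0,0)^\top,(0,2)^\top\}$. The other hypotheses of \cite[Theorem 5.6]{GAYZ} hold. On this problem, Algorithm \ref{alg} stops after finitely many iterations under Rule C, by Corollary \ref{cor:finite}. Under Rule B it stops or converges Q-superlinearly, by Theorem \ref{thm:bfgs}.
\end{example}

\begin{example}[A regular limit that is not stationary]\label{ex:nonstat}
Let $n=m=1$, $K=\R_+$ and $e=1$, so that every point is regular. Put
\[
f^1(x)=\exp(x)-1-x+\tfrac12x^2,\qquad f^2(x)=f^1(x)+x.
\]
The derivative $g=(f^1)'$ is increasing and strictly convex, and $g(0)=0$. For $x>0$ only $f^1$ is minimal. Start the method of \cite{GAYZ} at $x_0=1$ with $B^1_0=3>g(1)$.

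If $x_k>0$ and $B_k^1>g(x_k)/x_k$, then $0<x_{k+1}<x_k$. The number $B^1_{k+1}$ is the slope of $g$ on $[x_{k+1},x_k]$, which exceeds $g(x_{k+1})/x_{k+1}$. By induction, $x_k$ decreases to some $\bx\ge0$. No positive point is stationary. Neither is $0$, because $2\in P_0$ and $(f^2)'(0)=1$.

So \cite[Theorem 5.3]{GAYZ} does not hold as stated for the notion in Definition \ref{def:stat}, whereas Theorem \ref{thm:global} does. There is no conflict with \cite{BQT}, where the word stationary refers only to some nonempty subset of the partition set.
\end{example}

\begin{example}[(SOC) without convexity or regularity]\label{ex:soc}
Let $K=\R^2_+$, $e=(1,1)^\top$, and
\[
f^1(\xi_1,\xi_2)=\begin{pmatrix}\xi_1-\xi_1^2-\xi_2^2\\-\xi_1-\xi_1^2+3\xi_2^2\end{pmatrix},\qquad f^2=2f^1.
\]
The origin is stationary. It is not regular, since $w(0)=1$ and $w(t,0)=2$ for $0<t<1$. A nontrivial nonnegative combination of the four components has zero gradient at $0$ only if it is a positive multiple of $\xi_2^2-\xi_1^2$. The directions tested in (SOC) are those with $d_1=0$. Hence $\nabla^2f(0)$ satisfies (SOC), and Theorem \ref{thm:super} covers this point. Here no component is convex, the multipliers are not unique, and every Lagrangian Hessian is indefinite.
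\end{example}

\section{Conclusion}\label{sec:concl}

We have given a quasi-Newton descent method for \eqref{SOP} whose analysis does not use regular points, which answers the question raised in \cite{GAYZ}. The results are the following.
\begin{enumerate}[(i)]
\item The plateau radius yields a quadratic model decrease, although the model is a minimum of many pieces (Proposition \ref{prop:key}).
\item All accumulation points are stationary (Theorem \ref{thm:global}).
\item Under (SOC), the coordinate secant version converges Q-superlinearly for every closed, convex, pointed and solid cone. Its R-order exceeds one for H\"older continuous Hessians (Theorem \ref{thm:super}).
\item For the BFGS version, the matrix bounds and the Dennis--Mor\'e condition follow from local properties of the data, and the convergence is Q-superlinear (Theorem \ref{thm:bfgs}).
\end{enumerate}

These theorems concern a modified method, and Examples \ref{ex:linear} and \ref{ex:nonstat} show that a modification is necessary. The rates are asymptotic and count iterations. They do not bound the cost of the subproblems (Remark \ref{rem:cost}), and we report no numerical experiments. Our constant $c$ is exponentially small in the number of pieces, and we have not tried to optimize it. We do not know whether the factor $\sqrt{\varepsilon_k}$ in the step ratio given by \eqref{eq:ratio} can be replaced by $\varepsilon_k$ at nonregular points.

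\end{document}
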